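# On the Range of the Kurtosis and Skewness of the Beta Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The beta normal distribution adds two shape parameters to the normal law and can be skewed or bimodal. We determine how far these parameters can move its moment coefficients. Over all positive shape parameters, the kurtosis takes exactly the values in $(2,9)$, and the skewness takes exactly the values in $(-2,2)$. If both parameters are at most $A$, the supremum of the kurtosis is $9-(6+o(1))(6\pi/\log A)^{2/3}$ as $A\to\infty$. We also show that the excess kurtosis can be positive when both parameters are less than one, contrary to a statement in the literature.

**Keywords:** Beta normal distribution, kurtosis, skewness, information inequality, limit laws, normal order statistics.

## 1 Introduction

The beta normal (BN) distribution of Eugene, Lee and Famoye [6] extends the laws of normal order statistics to non-integer ranks and sample sizes. In standard form, its density is

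$$
f(x)=\frac{1}{\mathrm B(\alpha,\beta)}\,\Phi(x)^{\alpha-1}[1-\Phi(x)]^{\beta-1}\phi(x),\qquad x\in\mathbb R,\tag{1}
$$

where $\alpha,\beta>0$, and $\Phi$ and $\phi$ are the standard normal distribution and density functions. Let $X$ have density (1), mean $m$ and variance $v$. Its skewness and kurtosis are

$$
\gamma=\frac{\mathrm E(X-m)^3}{v^{3/2}},\qquad \kappa=\frac{\mathrm E(X-m)^4}{v^2}.
$$

Location and scale parameters affect neither coefficient. Interchanging $\alpha$ and $\beta$ replaces $X$ by $-X$, so our proofs assume $\alpha\ge\beta$.

The main appeal of the model is its range of shapes. The two coefficients were examined numerically in [6], moments were derived in [8], and bimodality was studied in [7]. Rêgo, Cintra and Cordeiro [12] described the bimodality region, gave series for the moments, and plotted $\gamma$ and $\kappa$ along selected lines of the parameter plane. They also stated, without proof, that $\kappa>3$ when $\alpha,\beta>1$ and that $\kappa<3$ when $\alpha,\beta<1$. To our knowledge, the attainable values of $\kappa$ and $\gamma$ have not been determined.

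General inequalities give partial information. Unimodal laws satisfy $\kappa\ge\gamma^2+189/125$ [9]. Log-concave laws satisfy $|\gamma|\le2$, by Bubeck and Eldan [1], and $\kappa\le9$, by Eitan [5]. These results cover (1) when $\max(\alpha,\beta)\ge1$, but they do not apply to its bimodal members. Moreover, log-concavity alone gives no lower bound for $\kappa$ above the uniform value $9/5$.

We prove that, for all $\alpha,\beta>0$,

$$
2<\kappa<9\qquad\text{and}\qquad -2<\gamma<2,
$$

and that each coefficient takes every value in its interval. The lower bound for $\kappa$ limits the use of (1) as a bimodal model. For example, the equal mixture of $\mathrm N(-d,1)$ and $\mathrm N(d,1)$ has kurtosis $3-2d^4/(1+d^2)^2$, which no BN distribution matches once the two means are $3.11$ or more apart. The upper end is approached very slowly: as $\varepsilon\to0$, a kurtosis of $9-\varepsilon$ requires

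$$
\max(\alpha,\beta)\ge\exp\big\{(6\pi+o(1))\,(6/\varepsilon)^{3/2}\big\},
$$

and the constant is sharp.

Section 2 collects identities for the score function. In Section 3, we prove the lower bound for the kurtosis. In Section 4, we extend the upper bounds beyond the log-concave case. Section 5 gives the limit laws, the exact ranges and the rate of approach to $9$. In Section 6, we disprove the second of the two statements from [12], and we prove the first on the diagonal and outside a bounded set.

## 2 Score Function

Let $h=\phi/(1-\Phi)$ be the normal hazard function, and put $k(x)=h(-x)=\phi(x)/\Phi(x)$. Writing $f=e^{-V}$, we have

$$
\begin{aligned}
V'(x)&=x-(\alpha-1)k(x)+(\beta-1)h(x),\\
V''(x)&=1+(\alpha-1)h'(-x)+(\beta-1)h'(x).
\end{aligned}\tag{2}
$$

Sampford [13] proved that $0<h'<1$ and $h''>0$ on $\mathbb R$. In particular, $V''>0$ when $\alpha\ge1$. Since $h'=h(h-x)$ and $h''=h[(h-x)^2+h'-1]$, his inequalities also give

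$$
0<x[h(x)-x]<1,\qquad 0<x^2[1-h'(x)]<1,\qquad x>0.\tag{3}
$$

Put $\ell=h+k=\phi/[\Phi(1-\Phi)]$ and $\rho=\ell'/\ell=h-k-x$. A formula of Owen [10], which can be checked by differentiating $\Phi(1-\Phi)$, reads

$$
\frac1{\ell(x)}=\sqrt{\frac2\pi}\int_0^1\frac{e^{-x^2t^2/2}}{1+t^2}\,\mathrm dt.\tag{4}
$$

Thus $\rho(x)/x$ is the mean of $t^2$ under the probability density proportional to the integrand. This mean decreases on $x>0$, starting from $\theta=4/\pi-1<1/3$. Hence

$$
0\le\rho(x)\le\theta x,\qquad \rho'(x)\le\theta,\qquad x\ge0.\tag{5}
$$

Integration by parts gives $\mathrm E[q(X)V'(X)]=\mathrm E\,q'(X)$ for locally Lipschitz $q$ such that $q$ and $q'$ have polynomial growth. Let $\tau$ be a nonzero, continuous, piecewise linear function. Then $\tau V'-\tau'$, evaluated at $X$, has mean zero and variance $\mathrm E[\tau'^2+\tau^2V'']$. Its covariance with $(X-m)^2$ is $2\mathrm E[(X-m)\tau]$. By the Cauchy–Schwarz inequality,

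$$
(\kappa-1)v^2\ge\frac{4\{\mathrm E[(X-m)\tau]\}^2}{\mathrm E[\tau'^2+\tau^2V'']}.\tag{6}
$$

This is a variance bound of Cramér–Rao type; see Cacoullos [2]. Taking $\tau(x)=x-c$, for any real $c$, we obtain

$$
\kappa\ge1+\frac4{1+I_c},\qquad I_c=\mathrm E[(X-c)^2V''(X)].\tag{7}
$$

## 3 Lower Bound

We apply (6) with a different $\tau$ in each of three parameter regions. The three choices correspond to dilating the law about the origin, dilating only its part to the right of the mode, and dilating it about the mode.

**Proposition 1.** *For all $\alpha,\beta>0$, we have $\kappa>2$. If $\alpha,\beta\le1$, then $\kappa\ge1+2/[2-\min(\alpha,\beta)]$.*

*Proof:* **(i) Suppose $\beta\le\alpha\le1$.** For $x>0$, equations (2) and (3) give

$$
x^2V''-xV'\le(1-\beta)\big[x^2(1-h')+x(h-x)\big]\le2(1-\beta).
$$

By reflection, the left side is at most $2(1-\alpha)\le2(1-\beta)$ for $x<0$. Since $\mathrm E[XV']=1$, we get $I_0\le3-2\beta$. Then (7) gives $\kappa\ge1+2/(2-\beta)>2$.

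**(ii) Suppose $\beta\le1<\alpha$.** By (2), $V'$ is increasing and strictly concave. Let $c$ be its zero, and put $p=\Pr(X>c)$. For $t>0$, concavity gives $V'(c+t)+V'(c-t)<0$. Hence $f(c+t)>f(c-t)$, and $p>1/2$.

Take $\tau(x)=(x-c)_+$. Concavity also gives $\tau^2V''\le\tau V'$, and $\mathrm E[\tau V']=p$. So the denominator in (6) is at most $2p$.

To bound the numerator, consider

$$
D(x)=\int_x^\infty(y-m)f(y)\,\mathrm dy-vf(x).
$$

This function has integral zero and vanishes at $\pm\infty$. The ratio $D'/f=vV'-(x-m)$ is concave, so the set where $D'>0$ is an interval. It follows that $D$ is nonpositive to the left of some point and nonnegative to its right. Therefore

$$
0\le\int_c^\infty D(x)\,\mathrm dx=\mathrm E[(X-m)\tau]-vp.
$$

Now (6) yields $\kappa\ge1+2p>2$.

**(iii) Suppose $1<\beta\le\alpha$.** Put $a=\alpha-1$ and $b=\beta-1$. The zero $c$ of $V'$ is nonnegative, because $V'(0)\le0$. With $s=(x-c)V'(x)\ge0$, we claim that

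$$
(x-c)^2V''(x)\le2s+s^2/6.\tag{8}
$$

For $c\le y\le x$, we have $h'(-x)\le h'(-y)$ and $h'(x)<1<2h'(y)$, since $h'(0)=2/\pi$. Hence $V''(x)\le2V''(y)$. Integrating over $y$ proves (8) for $x\ge c$.

For $x=c-t<c$, write $s=s_0+s_1$, where

$$
s_0=t\int_x^c[1+bh'(y)]\,\mathrm dy,\qquad s_1=at[k(x)-k(c)].
$$

Both terms are positive, and $t^2[1+bh'(x)]\le s_0$. It remains to bound $at^2h'(-x)$. If $a\le1$, this is at most $t^2\le s_0$, and (8) follows.

If $a>1$, set

$$
\lambda=\log\frac{k(x)}{k(c)}=\int_x^c[k(y)+y]\,\mathrm dy.
$$

The integrand is increasing, and $V'(c)=0$ implies $c\le ak(c)$. Thus

$$
t[k(x)+x]\le\lambda\le t[k(c)+c]\le2atk(c).
$$

The upper estimate gives $s_1\ge\lambda(e^\lambda-1)/2\ge\lambda^2/2+\lambda^3/4$. The lower estimate, together with $h'(-x)=k(x)[k(x)+x]$, gives

$$
at^2h'(-x)\le\frac{\lambda s_1}{1-e^{-\lambda}}\le s_1\Big(1+\frac\lambda2+\frac{\lambda^2}{12}\Big)\le s_1\Big(2+\frac{s_1}6\Big).
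$$

Here we used $u\coth u\le1+u^2/3$ with $u=\lambda/2$, and then $\lambda/2\le1+\lambda^3/24$. This completes the proof of (8).

Integration by parts gives $\mathrm Es=1$ and $\mathrm Es^2=I_c+2$. Taking expectations in (8), we find $I_c\le14/5$. By (7), $\kappa\ge39/19>2$. ∎

## 4 Upper Bounds

Eitan [5, Theorems 4 and 5] proved that every log-concave density satisfies

$$
\kappa\le9,\qquad|\gamma|\le2,\tag{9}
$$

with equality in either bound only for affine images of the exponential law. This settles the case $\alpha\ge1$. For the remaining parameters, we replace log-concavity by a differential inequality that allows bimodality.

**Proposition 2.** *Let $Z$ have a continuous density $g$ that is positive and continuously differentiable on $\mathbb R\setminus\{0\}$. Suppose that*

$$
\omega(z)=1-z^2-z\,g'(z)/g(z)
$$

*is nonnegative and bounded by a polynomial. Suppose also that $\omega(z)\le1$ and $g(-z)\le g(z)$ for $z>0$. Then $Z$ has kurtosis less than $9$ and skewness in $(-2,2)$.*

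*Proof:* In this proof, $m$, $v$, $\gamma$ and $\kappa$ refer to $Z$. Put $Y=Z-m$, $M=\mathrm EZ^2=v+m^2$ and $p=\Pr(Z>0)$. The last assumption gives $m\ge0$ and $p\ge1/2$.

Let $w(z)=g(z)e^{z^2/2}$, so that $zw'/w=1-\omega$. On each half-line, $w(z)/|z|$ is nonincreasing in $|z|$, and hence all moments are finite. On $z>0$, the function $w$ is nondecreasing. Comparison with the half-normal law gives $\mathrm E[Z^2;Z>0]\ge p$. Consequently, $M>p\ge1/2$.

For a polynomial $q$, integrating $(zqg)'$ gives

$$
\mathrm E[Z^2q(Z)]=\mathrm E[(2-\omega)q(Z)+Zq'(Z)].\tag{10}
$$

The choices $q=1$, $q=z$ and $q=(z-2m)^2$ yield

$$
\mathrm E\omega=2-M,\qquad \mathrm EY^3=m(1-2v)-\mathrm E[\omega Y],\tag{11}
$$

$$
\mathrm{Var}(Y^2)=4v-(M-2v)^2-R,\qquad R=\mathrm E[\omega\,(Z-2m)^2]\ge0.\tag{12}
$$

For (12), we used $Z(Z-2m)=Y^2-m^2$.

**Kurtosis.** By (12), the inequality $\kappa<9$ is equivalent to

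$$
Q:=R+12v^2-4(M+1)v+M^2>0.
$$

If $M\ge3/2$, then dropping $R$ and minimizing over $v$ gives $Q\ge M^2-(M+1)^2/3>0$.

If $M\le8v/5$, we use

$$
R\ge4m^2\,\mathrm E[\omega;Z<0]\ge4m^2(2-M-p)\ge8(M-v)(1-M).
$$

Thus $Q\ge12v^2+4Mv-12v-7M^2+8M$. This expression is concave in $M$. At $M=1/2$ and $M=8v/5$, it equals $12v^2-10v+9/4$ and $12v^2/25+4v/5$, respectively. Both values are positive, so $Q>0$.

Finally, suppose that $8v/5<M<3/2$. Put $c=2(M+2v)/3$, which is then at most $4m^2$. With $y=z-m$, we have the identity

$$
(z-2m)^2-c+\frac{2(my+3v)^2}{m^2+9v}=\frac{(m^2+3v)(3y-m)^2}{3(m^2+9v)}\ge0.
$$

It follows that

$$
\omega(z)\big[(z-2m)^2-c\big]\ge-\frac{2(my+3v)^2}{m^2+9v}.
$$

Indeed, for $z>0$ we have $0\le\omega\le1$, and for $z<0$ the left side is nonnegative. Taking expectations gives $R\ge c(2-M)-2v$. Hence

$$
3Q\ge36v^2-(16M+10)v+M^2+4M\ge\frac{(2M-1)(25-14M)}{36}>0.
$$

**Skewness.** If $v\ge1$, then (12) gives $(\mathrm EY^3)^2<v\,\mathrm{Var}(Y^2)\le4v^3$. We may therefore assume $v<1$.

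Since $\mathrm E[\omega Y]\le\mathrm EY_+\le\sqrt v/2$, equation (11) gives

$$
\mathrm EY^3\ge m(1-2v)-\sqrt v/2.
$$

For $v\le1/4$, the right side is positive, because $m^2=M-v>v$. For $1/4<v\le1/2$, it is at least $-\sqrt v/2>-2v^{3/2}$. For $1/2<v<1$, we have $m^2\le2-v\le1/v$, so it is at least $(1-5v/2)/\sqrt v>-2v^{3/2}$. Thus $\gamma>-2$.

For the opposite bound, let $\bar G$ be the survival function of $Z$, and let $H=g/\bar G$ be its hazard function. Fix $z>0$. We have $w(y)\ge w(z)\min(y/z,1)$ for $y>0$, and $h(z)\le z+h(0)<z+4/5$. Therefore

$$
\frac p{g(z)}\ge\frac z2+\frac1{h(z)}\ge\sqrt2-\frac25>1.
$$

Since $g(-z)\le g(z)$ and $\bar G(-z)\ge p$, it follows that $H<1<1/\sqrt v$ on the negative half-line. On the positive half-line, the monotonicity of $w(z)/z$ gives $H(z)\ge z$, and hence $H'/H=g'/g+H\ge0$. So $H-1/\sqrt v$ changes sign once, from negative to positive.

We finish with a standard sign-change comparison. Let $Z_*$ be the shifted exponential variable with mean $m$ and variance $v$, and let $\bar G_*$ be its survival function. Up to the point $m-\sqrt v$, we have $\bar G\le\bar G_*=1$. Beyond that point, $\log(\bar G/\bar G_*)$ is unimodal and tends to $-\infty$. Thus $\{\bar G>\bar G_*\}$ is a bounded interval $(z_1,z_2)$. It is nonempty, because the two laws differ and have equal means. As their first two moments agree,

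$$
\mathrm EZ_*^3-\mathrm EZ^3=3\int_{-\infty}^\infty(z-z_1)(z-z_2)[\bar G_*(z)-\bar G(z)]\,\mathrm dz>0.
$$

The skewness of $Z_*$ is $2$, so $\gamma<2$. ∎

**Proposition 3.** *For all $\alpha,\beta>0$, the BN distribution satisfies $\kappa<9$ and $|\gamma|<2$.*

*Proof:* For $\alpha\ge1$, apply (9). For $\beta\le\alpha\le1$, we apply Proposition 2 to $Z=\sqrt\beta\,X$. At $z=\sqrt\beta\,x$, we have $\omega=1-\beta x^2+xV'(x)$. For $x>0$, this becomes

$$
\omega=1-x\big[(1-\beta)(h-x)-(1-\alpha)k\big].
$$

It is nonnegative by (3), and it is at most $1$ because $h-x-k=\rho\ge0$. For $x<0$, reflection and (3) give $xV'\ge\alpha x^2-(1-\alpha)$, so $\omega\ge0$. Finally, $f(-x)/f(x)=[(1-\Phi(x))/\Phi(x)]^{\alpha-\beta}\le1$ for $x>0$. ∎

## 5 Limiting Behavior

Let $G_\alpha$ and $G_\beta$ be independent gamma variables with the indicated shapes and unit scale. Let $T$ be the inverse of $\log[\Phi/(1-\Phi)]$. Then we may write

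$$
X=T(W),\qquad W=\log G_\alpha-\log G_\beta.
$$

The limiting forms of $W$ are classical; see Prentice [11]. We transfer them to $X$.

The function $T$ is odd, with $T'=1/\ell(T)$ and $T''=-\ell'(T)/\ell(T)^3$. We have $\ell(x)\ge\max(1,|x|)$ and $|\ell'|<1$. By (3), $\ell(x)\sim x$ and $\ell'(x)\to1$ as $x\to\infty$. Hence $(\log T')'$ is bounded, and

$$
T(w)\sim(2w)^{1/2},\qquad T'(w)\sim(2w)^{-1/2},\qquad T''(w)\sim-(2w)^{-3/2},\qquad w\to\infty.\tag{13}
$$

Below, $\xi$ and $\xi'$ are independent standard exponential variables.

**Proposition 4.** *Let $(\alpha,\beta)$ run through a sequence with $\alpha\ge\beta$. In each case below, suitable increasing affine functions of $X$ converge in distribution, together with their first four moments, to the stated limit.*

1. *If $\beta\to\infty$, the limit is normal.*
2. *If $\alpha\to\infty$ and $\beta\to\beta_0\in(0,\infty)$, the limit is $-\log G_{\beta_0}$.*
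3. *If $\beta\to0$, $\beta/\alpha\to r\in[0,1]$ and $\beta\log\alpha\to t\in[0,\infty)$, the limit is $\mathrm{sign}(U)\sqrt{2|U|}$, where $U=t+\xi-r\xi'$.*
4. *If $\beta\to0$ and $\beta\log\alpha\to\infty$, the limit is $\xi$.*

*Every such sequence has a subsequence that converges in $(0,\infty)^2$ or falls under one of these cases.*

*Proof:* In case 1, $W$ is asymptotically normal and its variance tends to zero. Since $(\log T')'$ is bounded, the delta method applies. In case 2, $W-\log\alpha$ converges in law to $-\log G_{\beta_0}$. By (13), so does $[X-T(\log\alpha)]/T'(\log\alpha)$.

As $\beta\to0$, the variable $-\beta\log G_\beta$ converges in law to $\xi$. In case 3, $\beta\log G_\alpha$ converges in law to $t-r\xi'$. To see this, consider separately subsequences on which $\alpha\to0$, where $t=0$, and those on which $\alpha$ stays away from zero, where $r=0$. Thus $\beta W$ converges in law to $U$. Since $\sqrt\beta\,T(u/\beta)\to\mathrm{sign}(u)\sqrt{2|u|}$ locally uniformly, $\sqrt\beta\,X$ has the stated limit.

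In case 4, $\beta(W-\log\alpha)$ converges in law to $\xi$, and $W/\log\alpha\to1$ in probability. By (13), $\beta[X-T(\log\alpha)]/T'(\log\alpha)$ converges in law to $\xi$.

For $\alpha\ge1$, the densities are log-concave. Weak convergence of log-concave densities to a density implies convergence of all moments [3, Proposition 2]. Infinitely many terms with $\alpha<1$ can occur only in case 3. For those terms, (10) with $q=1,z^2,z^4$ gives $\mathrm E(\sqrt\beta X)^6\le48$, which supplies the required uniform integrability.

The last assertion follows by passing to limits of $\beta$, $\alpha$, $\beta/\alpha$ and $\beta\log\alpha$ in the extended real line. Note that $\beta\log\alpha\ge\beta\log\beta\to0$ when $\beta\to0$. ∎

Along $\alpha=\beta\to0$, the limit in case 3 has density $|z|e^{-z^2/2}/2$, whose kurtosis is $2$. In case 4, the limit has skewness $2$ and kurtosis $9$, and interchanging the parameters gives skewness $-2$. Both coefficients are continuous on the connected set $(0,\infty)^2$. Together with Propositions 1 and 3, this proves our main result.

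**Proposition 5.** *As $(\alpha,\beta)$ ranges over $(0,\infty)^2$, the range of $\kappa$ is exactly $(2,9)$, and the range of $\gamma$ is exactly $(-2,2)$.*

### 5.1 Rate of Approach

Numerical work confines the parameters to a bounded set. We therefore consider

$$
K(A)=\sup\{\kappa:0<\alpha,\beta\le A\}.
$$

**Proposition 6.** *As $A\to\infty$, we have $9-K(A)\sim6\,(6\pi/\log A)^{2/3}$.*

*Proof:* We first show that, in case 4 of Proposition 4,

$$
9-\kappa=(1+o(1))\,(2\pi^2\beta^2+24\eta),\qquad\eta=\frac1{\beta\log\alpha}.\tag{14}
$$

Let $\psi$ be the digamma function. The $j$th cumulant of $W$ is

$$
\psi^{(j-1)}(\alpha)+(-1)^j\psi^{(j-1)}(\beta).\tag{15}
$$

Put $w_0=\mathrm EW\sim\log\alpha$ and $S=\beta(W-w_0)$. By (15), every moment of $S$ converges to the corresponding moment of $\xi-1$. The limits of orders $2,3,4,5$ are $1,2,9,44$. More precisely, $S$ has variance $1+\pi^2\beta^2/6+o(\beta^2)$ and fourth cumulant $6+O(\beta^4)$. Its kurtosis is therefore $9-2\pi^2\beta^2+o(\beta^2)$.

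Define $\Delta$ by

$$
\frac{\beta[X-T(w_0)]}{T'(w_0)}=S+\eta\Delta.
$$

For large $w_0$ and every real $w$, we have

$$
|T(w)-T(w_0)-T'(w_0)(w-w_0)|\le Cw_0^{-3/2}(w-w_0)^2,
$$

with an absolute constant $C$. For $w\ge w_0/2$, this follows from Taylor's theorem and (13). For $w<w_0/2$, we have $|w-w_0|\ge\max(|w|,w_0/2)$, so each of the three terms on the left obeys a bound of this form. Consequently, $|\Delta|\le C'S^2$ for a constant $C'$.

Since $W/w_0\to1$ in probability, Taylor's theorem and (13) also give $\Delta+S^2/4\to0$ in probability. By the preceding bound, this convergence holds in every $L^j$. Thus the $j$th central moment of $S+\eta\Delta$ is

$$
\mathrm ES^j-\frac{j\eta}4\,\mathrm{Cov}(S^{j-1},S^2)+o(\eta).
$$

The corrections for $j=2$ and $j=4$ are $-\eta+o(\eta)$ and $-42\eta+o(\eta)$. The kurtosis therefore changes by $(-42+18)\eta+o(\eta)$, which proves (14).

For $1<\alpha\le A$, the arithmetic–geometric mean inequality gives

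$$
2\pi^2\beta^2+24\eta\ge2\pi^2\beta^2+\frac{12}{\beta\log A}+\frac{12}{\beta\log A}\ge6\Big(\frac{6\pi}{\log A}\Big)^{2/3}.\tag{16}
$$

Equality holds for $\alpha=A$ and $\beta^3=6/(\pi^2\log A)$. This choice falls under case 4, so (14) gives the required upper estimate for $9-K(A)$.

Conversely, let $A\to\infty$ along any sequence, and choose $\beta\le\alpha\le A$ with $\kappa\ge K(A)-1/\log A$. Then $\kappa\to9$. By Proposition 3, no subsequence of the parameters converges in $(0,\infty)^2$.

The limits in cases 1 and 2, and in case 3 with $r=0$, are log-concave and not exponential. Their kurtosis is less than $9$ by (9). In case 3 with $r>0$, we have $t=0$. The limiting density is then $ze^{-z^2/2}/(1+r)$ for $z>0$ and $|z|e^{-z^2/(2r)}/(1+r)$ for $z<0$. It satisfies the hypotheses of Proposition 2, so its kurtosis is also less than $9$.

Hence the whole sequence falls under case 4. Equations (14) and (16) now give the matching lower estimate. ∎

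## 6 Excess Kurtosis

We return to the statements in [12] about the sign of $\kappa-3$.

**Proposition 7.**

1. *For each fixed $\alpha\in(0,1)$, we have $\kappa>3$ for all sufficiently small $\beta$.*
2. *If $\alpha=\beta$, then $\kappa-3$ has the sign of $\alpha-1$.*
3. *For each $\delta>0$, there is $N$ such that $\kappa>3$ whenever $\alpha,\beta\ge\delta$ and $\alpha+\beta\ge N$.*

*Proof:* For the first assertion, apply case 3 of Proposition 4 with $r=t=0$. The limit is a Rayleigh law, whose kurtosis is $(32-3\pi^2)/(4-\pi)^2\approx3.245$.

For the second, note that $f$ is proportional to $\phi^\alpha\ell^{1-\alpha}$. By (4), $-\log\ell$ is a strictly convex function of $x^2$. Suppose $\alpha\ne1$, and let $f_0$ be the centered normal density with variance $v$. Then $\log(f/f_0)$ is strictly convex in $x^2$ if $\alpha>1$, and strictly concave if $\alpha<1$. Equality of masses and variances forces two sign changes in $x^2$. So $f-f_0$ has the sign of $(\alpha-1)(x^2-t_1)(x^2-t_2)$ for some $t_1,t_2>0$. Integrating $f-f_0$ against $(x^2-t_1)(x^2-t_2)$ proves the assertion.

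For the third, suppose that $\kappa\le3$ along a sequence with $\alpha\ge\beta\ge\delta$ and $\alpha\to\infty$. The limit in case 2 of Proposition 4 has fourth cumulant $\psi'''(\beta_0)>0$, so we must have $\beta\to\infty$. We use an expansion of David–Johnson type [4], which must here be uniform in $\alpha/\beta$.

Write $W=w_0+sS$, where $S$ has mean zero and variance one, so that $s\to0$. Put $x=T(w_0)\ge0$ and $u=\Phi(x)$. By (15), $u=\alpha/(\alpha+\beta)+O(s^2)$, and the $j$th cumulant $C_j$ of $S$ is $O(s^{j-2})$. In particular,

$$
C_3=(2u-1)s+O(s^3),\qquad C_4=2[u^3+(1-u)^3]s^2+O(s^4).
$$

Repeated differentiation of $h'=h(h-x)$ shows that $\ell^{(j)}=O(\ell^{j+1})$ on $\mathbb R$. Hence each ratio $T^{(j)}/T'$ is bounded. Also, $S$ is standardized and log-concave, so it has uniformly exponential tails. Taylor's theorem gives

$$
\frac{X-x}{sT'(w_0)}=S+c_2sS^2+c_3s^2S^3+O(s^3)\quad\text{in }L^4,
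$$

where $c_2=-\rho/(2\ell)$ and $c_3=(2\rho^2-\rho')/(6\ell^2)$ are evaluated at $x$. By multilinearity, the fourth cumulant of this variable is

$$
C_4+24c_2sC_3+(48c_2^2+24c_3)s^2+O(s^3).
$$

We substitute $h=u\ell$, $k=(1-u)\ell$, $h-k=x+\rho$ and $2hk=1+\rho'-\rho(x+\rho)$. The cumulant becomes

$$
\frac{(x-3\rho)(2x-3\rho)+1-3\rho'}{\ell^2}\,s^2+O(s^3).
$$

By (5), the numerator is at least $(1-3\theta)(1+x^2)$, while $\ell\le2+x$. The coefficient of $s^2$ is therefore bounded below by a positive constant. Hence $\kappa>3$ eventually, a contradiction. ∎

The first assertion shows that $\alpha,\beta<1$ does not imply negative excess kurtosis. The third shows that every order statistic of a sufficiently large normal sample has positive excess kurtosis, whatever its rank. Our proof gives no explicit $N$, and we do not decide whether $\kappa>3$ throughout the remaining bounded part of the quadrant $\alpha,\beta>1$.
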